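# The Exact Order of the Random Coding Error Probability for Positive Broadcast Channels with Degraded Message Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider superposition random coding for a discrete memoryless broadcast channel with degraded message sets, and ask how far the Gallager-type bounds of Kaspi and Merhav can be improved.

For a weak user with positive transition probabilities, we determine the ensemble-average error probability of optimal decoding up to constant factors. The result covers the i.i.d. and the fixed composition ensembles, at all positive rates with a positive exponent. The prefactor is an explicit power of the block length $n$, governed by two parameters $0\le s\le\rho\le1$. For $0<s<\rho<1$ it is $n^{-1-(\rho+s)/2}$, compared with $n^{-(1+\rho)/2}$ for a single user. For the i.i.d. ensemble and positive channels, the Gallager-type exponents of both users turn out to be exact.

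For the i.i.d. ensemble, with $0<s<\rho<1$ and under a non-lattice condition, we also find the leading constant. In this regime, a decoder that never sums likelihoods over a cloud loses only a constant factor. The factor depends on $(\rho,s)$ alone, and its supremum is $\pi/2$. Our lower bounds concern ensemble averages rather than the best codes.

## 1 Introduction

In a broadcast channel [2] with degraded message sets, a common message is intended for two receivers and a private message for only one of them, the strong user. The capacity region [5] is achieved by the hierarchical codes of Bergmans [3], where the common message selects a cloud and the private message selects a codeword in it. The weak user only needs to identify the cloud, so its optimal decoder compares sums of exponentially many likelihoods.

The first error exponents for this setting, due to Gallager [4] and to Körner and Sgarro [6], were based on weak decoders that use only the cloud centers. Kaspi and Merhav [1] analyzed optimal decoding for the i.i.d. ensemble in two ways. Their first, Gallager-type, bound has four parameters $(\rho,\lambda,\alpha,\mu)$, and they left open whether $\alpha=\mu$ is always optimal. Their second bound uses type class enumerators and was reported, on numerical evidence, to be strictly tighter.

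Later, Merhav [7] and Averbuch and Merhav [8] found the exact exponents of the fixed composition ensemble. Expurgated and erasure exponents were derived in [9] and [10]. All these results are on the exponential scale.

More is known for a single user. Following Dobrushin [11] and Gallager [12], the works [13], [14], [15] identify the random coding prefactor of non-singular channels, under various regularity conditions. It is $n^{-(1+\rho)/2}$ above the critical rate and $n^{-1/2}$ below it, and Honda [15] obtained the constant. We know of no counterpart for the weak user, whose decoding metric is not additive over time.

In this work, we give one for channels with positive transition probabilities. For both ensembles, we prove upper and lower bounds that match up to constant factors whenever the rates and the exponent are positive. For its own ensemble, the Gallager-type bound of [1] can therefore be improved by an explicit power of $n$, and by no more. The exponents of [8] are sharpened in the same way. For the i.i.d. ensemble, in the range $0<s<\rho<1$ and under a non-lattice condition, we also compute the leading constant and the exact gain from summing over the clouds.

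We first express the error probability exactly through the tail of the likelihood of a single cloud. We then evaluate this tail one layer at a time. Two ingredients are borrowed. One is the combination of tilting with local estimates, as in [20, Lemma 47]. The other is the Poisson description of Derrida's generalized random energy model [16], [17], [18], where each frozen level has its own logarithmic correction. The relation of that model to hierarchical codes was pointed out by Merhav [19].

Section 2 describes the setting and Section 3 states the results. The order is derived in Section 4 and the constants in Section 5. Each of these two sections ends with a binary example. Three technical lemmas are proved in the Appendix.

## 2 Preliminaries

Vectors of length $n$ are written in bold face, $\mathbf E$ denotes expectation, and logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$ or on the sequences involved, and $n$ is always assumed large. We write $a_n\asymp b_n$ if $c\le a_n/b_n\le C$, and $a_n\sim b_n$ if $a_n/b_n\to1$.

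All alphabets are finite. The memoryless channels to the weak and strong users are $W(z|x)$ and $W_y(y|x)$. A channel is *positive* if all its transition probabilities are positive. The common rate is $R_1>0$ and the private rate is $R_2>0$ (these are $R_{yz}$ and $R_y$ in [1]). Let $M_k=\lceil e^{nR_k}\rceil$.

Fix a distribution $P(u,x)$. Letters $u$ and pairs $(u,x)$ always range over its support. We draw $M_1$ independent centers $\mathbf u_m$ and, around each, $M_2$ conditionally independent codewords $\mathbf x_{m,j}$.

- In the *i.i.d. ensemble*, the laws are $\prod_iP(u_i)$ and $\prod_iP(x_i|u_i)$.
- In the *fixed composition ensemble*, they are uniform on the type class of $P_U$ and on the conditional type class of $P_{X|U}$. Here $P$ is rational, and $n$ is restricted so that $nP$ is integral.

The messages are uniform. The optimal weak decoder maximizes $\sum_jW(\mathbf z|\mathbf x_{m,j})$ over $m$. The optimal strong decoder maximizes $W_y(\mathbf y|\mathbf x_{m,j})$ over $(m,j)$. Their ensemble-average error probabilities are denoted by $\overline{P_E^z}$ and $\overline{P_E^y}$.

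## 3 Main Results

### 3.1 The order of the error probability

For $\rho,s\ge0$, let $a=1/(1+\rho)$ and $b=1/(1+s)$. For a function $r(u,x)$, define
$$F_2(z,u,x)=W(z|x)e^{r(u,x)},\qquad F_1(z,u)=\Big[\sum_xP(x|u)F_2^b(z,u,x)\Big]^{1/b},$$
$$F_0(z)=\Big[\sum_uP(u)F_1^a(z,u)\Big]^{1/a},\qquad E_0(\rho,s,r)=-\log\sum_zF_0(z).$$
For the i.i.d. ensemble take $r=0$. For the fixed composition ensemble take an $r$ that maximizes $E_0(\rho,s,r)$ subject to $\mathbf E_Pr=0$. Denote the resulting value by $E_0(\rho,s)$, and let
$$E_z=\max_{0\le s\le\rho\le1}\{E_0(\rho,s)-\rho R_1-sR_2\}.\tag{1}$$

**Theorem 1.** *Let $W$ be positive and $E_z>0$, and let $(\rho,s)$ attain (1). Then, for either ensemble,*
$$\overline{P_E^z}\asymp n^{-\gamma_1-\gamma_2}e^{-nE_z},$$
*where*
$$\gamma_1=\begin{cases}(1+\rho)/2,&\rho<1,\\ 1/2,&\rho=1,\end{cases}\qquad \gamma_2=\begin{cases}(1+s)/2,&0<s<\rho,\\ 0,&s=0\text{ or }s=\rho.\end{cases}$$

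We make three comments.

**1.** No non-lattice condition is needed, and the boundaries between the cases are included. The choice $X=U$ recovers the single-user prefactors.

**2.** For the i.i.d. ensemble, $s=0$ gives the cloud-center exponent of [4], and $s=\rho$ gives the single-user exponent at rate $R_1+R_2$. The exponent can exceed both only if $0<s<\rho$. This is exactly where the second factor appears, making $\gamma_1+\gamma_2>1$.

**3.** For the fixed composition ensemble, (5) below and the minimax theorem identify $E_z$ with the exponent of [8, Theorem 1]. The expression with $r=0$ appears in [8, Theorem 5] as a lower bound on that exponent.

### 3.2 The Gallager-type bound

Consider the i.i.d. ensemble, and let $f(p,q,z)=\sum_uP(u)[\sum_xP(x|u)W^{p/q}(z|x)]^q$. The weak user's exponent in [1, Theorem 1] is
$$E_{z,1}=\max\Big\{-\log\sum_zf(1-\rho\lambda,\alpha,z)f^\rho(\lambda,\mu,z)-(\alpha+\rho\mu-1)R_2-\rho R_1\Big\}.$$
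The maximum is over $0\le\rho\le1$, $0\le\lambda\le\mu\le1$ and $1-\rho\lambda\le\alpha\le1$, with $\alpha,\mu>0$. (The power $\rho$ is missing from the definition in [1], but is present in the derivation.) The strong user's exponent is $E_{y,1}=\min\{E_y^1,E_y^2\}$, where, with $E_0$ computed for $W_y$,
$$E_y^1=\max_{0\le s\le1}\{E_0(0,s)-sR_2\},\qquad E_y^2=\max_{0\le\rho\le1}\{E_0(\rho,\rho)-\rho(R_1+R_2)\}.$$

**Theorem 2.** *Consider the i.i.d. ensemble.*

*(a) For every $W$, we have $E_{z,1}=E_z$, and the maximum in $E_{z,1}$ is attained with $\alpha=\mu$.*

*(b) If $W$ is positive, then $-\frac1n\log\overline{P_E^z}\to E_{z,1}$.*

*(c) If $W_y$ is positive, then $-\frac1n\log\overline{P_E^y}\to E_{y,1}$.*

Part (a) answers the question left open in [1]. By part (b), no valid lower bound on the exponent of this ensemble exceeds $E_{z,1}$ on a binary symmetric channel (BSC). The strict gain reported numerically in [1] for the second bound therefore cannot be genuine.

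### 3.3 The constant and the gain of optimal decoding

Given $(\rho,s)$, define
$$\ell_1(z,u)=a\log\frac{F_1(z,u)}{F_0(z)},\qquad \ell_2(z,u,x)=b\log\frac{F_2(z,u,x)}{F_1(z,u)},$$
and the distribution
$$Q(z)=F_0(z)e^{E_0},\qquad Q(u|z)=P(u)e^{\ell_1},\qquad Q(x|z,u)=P(x|u)e^{\ell_2}.\tag{2}$$
The *non-lattice condition* requires that, for each $k=1,2$, the changes in $\ell_k$ caused by changing its last argument generate a dense subgroup of $\mathbb R$.

Under $Q$, let $\bar\ell_2=\mathbf E[\ell_2|Z,U]$ and $\ell=(\ell_1,\bar\ell_2)$, and set
$$\sigma^2=\mathbf E\operatorname{Var}(\ell_2|Z,U),\qquad \Omega_1=\mathbf E\operatorname{Cov}(\ell|Z),\qquad \Omega_0=\operatorname{Cov}(\mathbf E[\ell|Z]),$$
$$B=\Omega_1+\operatorname{diag}(0,\,b\sigma^2/a).$$

**Theorem 3.** *Consider the i.i.d. ensemble and a positive $W$. Suppose that (1) is attained with $0<s<\rho<1$, and that the non-lattice condition holds. Then*
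$$\overline{P_E^z}\sim K\,n^{-1-(\rho+s)/2}e^{-nE_z},$$
*where*
$$K=\frac{\Gamma(1-\rho)}{\rho\sqrt{\det(I+B^{-1}\Omega_0/a)}}\left[\frac{\Gamma(1-b)}{\sqrt{2\pi\sigma^2}}\right]^{1+s}\left[\frac{\Gamma(1-a/b)}{\Gamma(1-a)}\sqrt{\frac{b\sigma^2}{2\pi a\det B}}\right]^{1+\rho}.$$

Next we define a *simplified decoder*. Let $P(x|u,z)$ and $P(z|u)$ be induced by $P\times W$. Call a cloud with center $\mathbf u$ *full* for $\mathbf z$ if
$$\sum_{i=1}^nD\big(P_{X|U=u_i,Z=z_i}\,\big\|\,P_{X|U=u_i}\big)\le\log M_2 .$$
A full cloud receives the score $M_2P(\mathbf z|\mathbf u)$, which is the metric of [4]. Any other cloud receives the likelihood of its best codeword. The highest score wins, and ties are broken arbitrarily. Let $\widehat{P_E^z}$ be the average error probability of this decoder, and let
$$G(\rho)=\frac{\rho}{1+\rho}\,\Gamma\Big(\frac{\rho}{1+\rho}\Big)^{1+\rho}.$$

**Theorem 4.** *Under the assumptions of Theorem 3,*
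$$\lim_{n\to\infty}\frac{\widehat{P_E^z}}{\overline{P_E^z}}=\frac{G(\rho)}{G(s)}\in\Big(1,\frac\pi2\Big).\tag{3}$$
*The constant $\pi/2$ cannot be reduced, even for binary degraded channels at rates where both users have positive exponents.*

For independent codewords, decoding the cloud from the best codeword is exponentially optimal [7]. As noted there, this need not extend to hierarchical ensembles. Theorem 4 shows that, in its regime, treating the full clouds separately leaves only a universal constant loss.

## 4 Derivation of the Exact Order

In this section we prove Theorems 1 and 2.

### 4.1 The optimal parameters

For a distribution $Q'$ of $(Z,U,X)$, let $D(Q')=D(Q'\|P\times W)$ and
$$J_1(Q')=\mathbf E_{Q'}\log\frac{Q'(U|Z)}{P(U)},\qquad J_2(Q')=\mathbf E_{Q'}\log\frac{Q'(X|Z,U)}{P(X|U)}.$$
Since $\log F_2=\log F_0+\ell_1/a+\ell_2/b$, we have, for all $\rho,s\ge0$ and all $r$,
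$$\begin{aligned}D(Q')+\rho J_1(Q')+sJ_2(Q')-\mathbf E_{Q'}r={}&E_0(\rho,s,r)+D(Q'_Z\|Q_Z)+\tfrac1aD(Q'_{U|Z}\|Q_{U|Z}|Q'_Z)\\&+\tfrac1bD(Q'_{X|ZU}\|Q_{X|ZU}|Q'_{ZU}).\end{aligned}\tag{4}$$
In the fixed composition case, a maximizing $r$ exists because $E_0(\rho,s,r)\le C-\max r$. As $\partial E_0/\partial r(u,x)=-Q(u,x)$, it satisfies $Q_{UX}=P$. Hence
$$E_0(\rho,s)=\min_{Q'}\{D(Q')+\rho J_1(Q')+sJ_2(Q')\},\tag{5}$$
with the constraint $Q'_{UX}=P$ in the fixed composition case. By (4), $Q$ is the unique minimizer. Thus $E_0$ is concave and differentiable, with gradient $(J_1,J_2)$, where $J_k=J_k(Q)=\mathbf E_Q\ell_k$.

Now let $(\rho,s)$ attain (1), with $\rho>0$. This holds whenever $E_z>0$. Put $\delta_k=J_k-R_k$ and $\delta=\delta_1+\max\{\delta_2,0\}$. The first-order conditions on the triangle are
$$\delta_2\le0\ \text{ if }s=0,\qquad \delta_2=0\ \text{ if }0<s<\rho,\qquad \delta_2\ge0\ \text{ if }s=\rho,\tag{6}$$
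$$\delta\ge0,\quad\text{with equality if }\rho<1.\tag{7}$$
In particular, $J_2>0$ if $s>0$, and $J_1>0$ if $s<\rho$.

### 4.2 Reduction to a single cloud

Fix $\mathbf z$. Let $L_k$ be the sum of $\ell_k$ over the $n$ coordinates, and let $\Lambda_k=L_k-\log M_k$. In both ensembles, $r$ sums to zero along every codeword. Therefore
$$W(\mathbf z|\mathbf x)=e^{-nE_0}Q(\mathbf z)M_1^{1/a}M_2^{1/b}\,e^{\Lambda_1/a+\Lambda_2/b}.$$
For one random cloud, define
$$w_j=e^{\Lambda_2(\mathbf z,\mathbf u,\mathbf x_j)/b},\qquad T=\sum_{j=1}^{M_2}w_j,\qquad S=e^{\Lambda_1/a}T,\qquad p(t)=M_1\Pr\{S\ge t\}.$$
The error probability of a code is $1/(M_1M_2)$ times the total likelihood of the clouds that are not chosen, summed over $\mathbf z$. Consequently,
$$\overline{P_E^z}\sim e^{-nE_z}\sum_{\mathbf z}Q(\mathbf z)\,\mathcal I(\mathbf z),\tag{8}$$
where
$$\mathcal I(\mathbf z)=\mathbf E\Big[\sum_mS_m-\max_mS_m\Big]=\int_0^\infty\mathbf E[\Xi_t-1]^+dt.\tag{9}$$
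Here $\Xi_t=|\{m:S_m\ge t\}|$ is binomial, with $M_1$ trials and mean $p(t)$.

We treat the two layers with the same notation. A *context* $\mathbf v$ is $\mathbf z$ for $k=1$ and $(\mathbf z,\mathbf u)$ for $k=2$. Its *extension* $\mathbf v^+$ is $(\mathbf z,\mathbf u)$ or $(\mathbf z,\mathbf u,\mathbf x)$, respectively. Given $\mathbf v$, let $\nu_k$ be the measure with density $e^{L_k}$ relative to the ensemble law of the added sequence. Let $|\nu_k|$ be its total mass. For every event $\mathcal A$,
$$M_k\Pr\{\mathcal A|\mathbf v\}=\int_{\mathcal A}e^{-\Lambda_k}d\nu_k.\tag{10}$$
For the i.i.d. ensemble, $\nu_k$ is the product law $Q(\cdot|\mathbf v)$.

Let $N(\mathbf v)$ be the table of joint letter counts, and let $\zeta(\mathbf v)=(N(\mathbf v)-nQ)/\sqrt n$, with the appropriate marginal of $Q$. Call $\mathbf v$ *regular* if $N(\mathbf v)\ge nQ/2$ entrywise, and *$A$-typical* if $\|\zeta(\mathbf v)\|\le A$. The same terms apply to extensions.

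**Lemma 1.** *(a) For every context, $\nu_k\le n^CQ(\cdot|\mathbf v)$. For regular contexts, $|\nu_k|\le C$ and, if $J_k>0$,*
$$\nu_k\{\omega\le L_k\le\omega+1\}\le C/\sqrt n\quad\text{for all real }\omega .$$
*(b) There is $\theta>0$ with the following property. For every $A$, there are $A'$ and $c>0$ such that, for $A$-typical contexts,*
$$\nu_k\{L_k\le nJ_k,\ \mathbf v^+\text{ is }A'\text{-typical}\}\ge c.$$
*If, in addition, $J_k>0$ and $|\omega-nJ_k|\le A\sqrt n$, then*
$$\nu_k\{\omega\le L_k\le\omega+\theta,\ \mathbf v^+\text{ is }A'\text{-typical}\}\ge c/\sqrt n.$$

The proof is in Appendix A.1.

Call $\mathbf z$ *good* if $N(\mathbf z)\ge3nQ/4$. By Hoeffding's inequality, the other sequences have total $Q$-probability at most $e^{-cn}$. Similarly, if $\mathbf z$ is good, the irregular pairs $(\mathbf z,\mathbf u)$ have $\nu_1$-mass at most $e^{-cn}$.

### 4.3 The tail of a cloud

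Define
$$\tau=\begin{cases}1,&s=0,\\ n^{-1/(2b)},&s>0,\end{cases}\qquad \eta=\begin{cases}n^{-1/2}\tau^a,&s<\rho,\\ n^{-1/2},&s=\rho.\end{cases}$$
We first condition on the center.

**Lemma 2.** *(a) For every pair $(\mathbf z,\mathbf u)$, $\mathbf ET^b\le|\nu_2|$. For regular pairs, $\Pr\{T\ge t\}\le C(\tau/t)^b$ for all $t>0$.*

*(b) If $s<\rho$ and the pair is $A$-typical, then $\Pr\{T\ge c\tau\}\ge c$, where $c$ depends on $A$.*

*Proof.* The moment bound follows from $T^b\le\sum_jw_j^b$ and (10). If $s=0$, Markov's inequality completes (a). If $s>0$, apply (10) and sum Lemma 1(a) over unit intervals to get
$$M_2\Pr\{w_1\ge t\}\le Cn^{-1/2}t^{-b}=C(\tau/t)^b.\tag{11}$$
Since $b<1$,
$$\Pr\{T\ge t\}\le t^{-1}M_2\mathbf E\min\{w_1,t\}\le C(\tau/t)^b.$$

For (b), suppose first that $s>0$, so that $\delta_2=0$. Apply Lemma 1(b) to the window $0\le\Lambda_2+\frac12\log n\le\theta$. By (10), $M_2\Pr\{w_1\ge\tau\}\ge c$, and the claim follows by independence.

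If $s=0$, keep in $T$ only the terms with $L_2\le nJ_2$. By (6), each is at most $1$. Their sum has mean $m=\nu_2\{L_2\le nJ_2\}\ge c$ and second moment at most $m+m^2$. The Paley–Zygmund inequality gives the claim. ∎

**Lemma 3.** *(a) For good $\mathbf z$,*
$$\sup_tt^ap(t)\le C\eta,\qquad\int_0^\infty t^ap(t)\frac{dt}t\le C\sqrt n\,\eta.$$
*For every $\mathbf z$, both quantities are at most $n^C$.*

*(b) If $\mathbf z$ is $2$-typical and $\log\eta\le a\log t-n\delta\le\sqrt n$, then $p(t)\ge c\eta t^{-a}$.*

*Proof.* Put $h=a\log t-\Lambda_1$. By (10),
$$t^ap(t)=\int e^h\Pr\{T^a\ge e^h|\mathbf z,\mathbf u\}\,d\nu_1,\qquad\int_0^\infty t^ap(t)\frac{dt}t=\frac1a\int\mathbf E[T^a|\mathbf z,\mathbf u]\,d\nu_1.\tag{12}$$
Both integrands on the right-hand sides are at most $|\nu_2|^{a/b}\le n^C$. This proves the claim for arbitrary $\mathbf z$. It also shows that irregular pairs contribute at most $e^{-cn}$ when $\mathbf z$ is good.

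Consider regular pairs. If $s=\rho$, then $a=b$. By Lemma 2(a), the two integrands are at most $C/\sqrt n$ and $C$, which proves (a).

If $s<\rho$, let $h'=h-a\log\tau$. The first integrand is at most
$$C\tau^a\min\{e^{h'},e^{-(b/a-1)h'}\},$$
and the second is at most $C\tau^a$. Since $b>a$ and $J_1>0$, summing Lemma 1(a) over unit intervals of $h'$ proves (a).

For (b), suppose first that $s<\rho$, so that $\delta=\delta_1$. Take $A'$ from Lemma 1(b) with $A=2$, and let $c_0$ be the constant of Lemma 2(b) for $A'$. Restrict (12) to $A'$-typical pairs with
$$a\log(c_0\tau)-\theta\le h\le a\log(c_0\tau).$$
This is a window for $L_1$ within $2\sqrt n$ of $nJ_1$. Its mass is at least $c/\sqrt n$, and on it the integrand is at least $c\tau^a$.

If $s=\rho$, restrict instead to $A'$-typical pairs with $L_1\le nJ_1$. Their mass is at least $c$. For these pairs,
$$h\ge n\delta_2+\log\eta\ge-\tfrac12\log n,\qquad h+\log M_2=nJ_2+O(\sqrt n).$$
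Lemma 1(b) and (10) give $M_2\Pr\{\Lambda_2\ge h\}\ge cn^{-1/2}e^{-h}$. Because $n^{-1/2}e^{-h}\le1$, independence yields $\Pr\{T^a\ge e^h\}\ge cn^{-1/2}e^{-h}$. The integrand is thus at least $c\eta$. ∎

### 4.4 Wrapping up

A binomial variable with mean $p$ and at least two trials satisfies
$$c\min\{1,p^2\}\le\Pr\{\Xi\ge2\}\le\mathbf E[\Xi-1]^+\le\min\{p,p^2\}.\tag{13}$$
By (7), $\eta t^{-a}\le1$ throughout the range of Lemma 3(b).

Suppose that $\rho<1$, so that $1/2<a<1$ and $\delta=0$. For good $\mathbf z$, (9) and Lemma 3(a) give $\mathcal I(\mathbf z)\le C\eta^{1/a}$. For $2$-typical $\mathbf z$, integrating over $[\eta^{1/a},2\eta^{1/a}]$ gives $\mathcal I(\mathbf z)\ge c\eta^{1/a}$.

Suppose that $\rho=1$, so that $a=1/2$. For good $\mathbf z$,
$$\mathcal I(\mathbf z)\le\int_0^\infty(t^ap(t))^2\,\frac{dt}t\le C\sqrt n\,\eta^2.$$
For $2$-typical $\mathbf z$, integrating $c\eta^2/t$ over the range of Lemma 3(b) gives $\mathcal I(\mathbf z)\ge c\sqrt n\,\eta^2$.

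In both cases $\mathcal I(\mathbf z)\le n^C$ for all $\mathbf z$, so sequences that are not good are negligible in (8). By Chebyshev's inequality, the $2$-typical sequences have probability at least $3/4$. Finally, $n^{-\gamma_1-\gamma_2}$ equals $\eta^{1/a}$ in the first case and $\sqrt n\,\eta^2$ in the second. This proves Theorem 1. ∎

### 4.5 The Gallager-type exponents

**The weak decoder.** Part (a) of Theorem 2 extends the Hölder argument used in the appendix of [1] to optimize $\lambda$. Given admissible $(\rho,\lambda,\alpha,\mu)$, put $s=\alpha+\rho\mu-1\in[0,\rho]$. Hölder's inequality over $x$, with weights $b\alpha$ and $b\rho\mu$, gives
$$F_1(z,u)\le\Big[\sum_xP(x|u)W^{(1-\rho\lambda)/\alpha}(z|x)\Big]^\alpha\Big[\sum_xP(x|u)W^{\lambda/\mu}(z|x)\Big]^{\rho\mu}.$$
A second application, over $u$ and with weights $a$ and $a\rho$, gives
$$F_0(z)\le f(1-\rho\lambda,\alpha,z)f^\rho(\lambda,\mu,z).$$
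Equality holds for the admissible choice $\lambda=a$, $\alpha=\mu=a/b$, which has the same $s$. This proves (a).

If $E_z>0$, part (b) follows from Theorem 1. Suppose that $E_z=0$. The error probability is non-decreasing in $M_1$ and $M_2$, as one sees by revealing random subsets of the two index sets that contain the transmitted indices. By continuity, scaling both rates down produces an arbitrarily small positive $E_z$, so the true exponent is zero. The only exception is when $Z$ is independent of $X$, and then the error probability is $1-1/M_1$.

**The strong decoder.** Let $P'$ be the optimal average error probability for $m$ alone. Let $P''$ be that for $j$ when $m$ is revealed. Then
$$\max\{P',P''\}\le\overline{P_E^y}\le P'+P''.$$
By (b), the exponent $E'$ of $P'$ is (1), computed for $W_y$.

The quantity $P''$ is a single-user random coding error probability. The input is a map $g$ from centers' letters to channel inputs, drawn from $\prod_uP(g(u)|u)$. The output is $(u,y)$, with probability $P(u)W_y(y|g(u))>0$. By the case $X=U$ of (b), its exponent is $E_y^1$.

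The exponent of $\overline{P_E^y}$ is therefore $\min\{E',E_y^1\}$. Clearly $E'\ge E_y^2$, so it remains to show that $\min\{E',E_y^1\}\le E_y^2$. Let $Q$ and $\delta_k$ correspond to the pair $(\rho,\rho)$ that attains $E_y^2$. The first-order condition gives
$$E_y^2=D(Q)+[\delta_1+\delta_2]^+.$$
Use this $Q$ as a test distribution in (5). If $\delta_2\le0$, then $E_y^1\le D(Q)\le E_y^2$. If $\delta_2>0$, then $E'\le D(Q)+[\delta_1+\delta_2]^+=E_y^2$. This proves (c). ∎

### 4.6 The degraded BSC

Take the channels of [1], which are BSCs with crossover probabilities $0.05$ and $0.3$. Use the i.i.d. ensemble, with $U$ uniform and connected to $X$ by a BSC with crossover probability $1/4$. By concavity, $(\rho,s)=(1/2,1/4)$ attains (1) at the rates $R_k=J_k$. In nats, these are $R_1\approx0.0093$ and $R_2\approx0.0412$. The strong user has a positive exponent there, and
$$\overline{P_E^z}\asymp n^{-11/8}e^{-nE_z},\qquad E_z\approx0.0046 .$$

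## 5 Derivation of the Constants

In this section we prove Theorems 3 and 4. Their assumptions give $\delta_1=\delta_2=0$ and $1/2<a<b<1$. Put $\omega_k=\Lambda_k+\frac12\log n$. Then
$$w_j/\tau=e^{\omega_2/b},\qquad S/\eta^{1/a}=e^{\omega_1/a}\,T/\tau,\qquad e^{-\Lambda_k}=\sqrt n\,e^{-\omega_k}.$$

Consider a sequence of contexts with $\zeta(\mathbf v)\to\zeta$. Under $\nu_k$, the table $\zeta(\mathbf v^+)$ converges in law to a Gaussian table $\mathcal G$. Let $\bar\nu_k^\zeta$ be the conditional law of $\mathcal G$ given $\langle\ell_k,\mathcal G\rangle=0$, multiplied by the density of $\langle\ell_k,\mathcal G\rangle$ at zero.

**Lemma 4.** *Let $|f_n(\xi,\omega)|\le Ce^{-c|\omega|}$. Suppose that, for almost every $\omega$ and every $\xi$, we have $f_n(\xi_n,\omega_n)\to f(\xi,\omega)$ whenever attainable values $(\xi_n,\omega_n)$ tend to $(\xi,\omega)$. Then*
$$\sqrt n\int f_n(\zeta(\mathbf v^+),\omega_k)\,d\nu_k\to\iint f(\xi,\omega)\,d\bar\nu_k^\zeta(\xi)\,d\omega .$$

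The proof is in Appendix A.2.

Let $\Sigma$ and $V$ be the sum and the largest point of a Poisson process on $(0,\infty)$ with mean measure $t^{-b}$ on $(t,\infty)$. Campbell's formula gives $\mathbf Ee^{-q\Sigma}=\exp\{-\Gamma(1-b)q^b\}$. Using $t^a=\frac a{\Gamma(1-a)}\int_0^\infty(1-e^{-qt})q^{-a-1}dq$, we obtain
$$\mathbf E\Sigma^a=\Gamma(1-b)^{a/b}\,\frac{\Gamma(1-a/b)}{\Gamma(1-a)}.\tag{14}$$
Also, $V^{-b}$ is a standard exponential variable, and $\mathbf E[\Sigma|V]=V+\frac b{1-b}V^{1-b}$. Hence
$$\mathbf EV^a=\Gamma(1-a/b),\qquad\mathbf E[\Sigma V^{a-1}]=\frac{1-a}{1-b}\,\Gamma(1-a/b).\tag{15}$$

### 5.1 The optimal decoder

**The codewords.** Suppose that $\zeta(\mathbf z,\mathbf u)\to\xi$. The mass of $\bar\nu_2^\xi$ is
$$g=g(\xi)=(2\pi\sigma^2)^{-1/2}\exp\{-\langle\bar\ell_2,\xi\rangle^2/(2\sigma^2)\}.$$
By (10) and Lemma 4, $M_2\Pr\{w_1>\tau t\}\to gt^{-b}$. The independent points $w_j/\tau$ thus converge to a Poisson process. By (11), the points below $\epsilon$ have expected sum at most $C\epsilon^{1-b}$. Therefore, in law,
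$$\big(T/\tau,\ \max_jw_j/\tau\big)\to g^{1/b}(\Sigma,V).\tag{16}$$

**The center.** Suppose that $\zeta(\mathbf z)\to\zeta$. For fixed $t>0$,
$$p(\eta^{1/a}t)=\sqrt n\int e^{-\omega_1}\Pr\{e^{\omega_1/a}T/\tau\ge t\,|\,\mathbf z,\mathbf u\}\,d\nu_1 .$$
Irregular pairs are negligible, as in Lemma 3. On regular pairs, the integrand is at most $Ce^{-c|\omega_1|}$ by Lemma 2(a). Lemma 4 and (16) now give
$$p(\eta^{1/a}t)\to\kappa\,\mathbf E[\Sigma^a]\,t^{-a},\qquad\kappa=\kappa(\zeta)=\int g^{a/b}\,d\bar\nu_1^\zeta.\tag{17}$$
A Poisson variable with mean $p$ has $\mathbf E[\Xi-1]^+=p-1+e^{-p}$, and
$$\int_0^\infty\big(t^{-a}-1+e^{-t^{-a}}\big)dt=\frac{\Gamma(1-\rho)}\rho .$$
By (13) and Lemma 3(a), dominated convergence applies to (9). Thus
$$\eta^{-1/a}\mathcal I(\mathbf z)\to\frac{\Gamma(1-\rho)}\rho\big(\kappa\,\mathbf E\Sigma^a\big)^{1+\rho}.\tag{18}$$

**The output.** The left side of (18) is bounded on good sequences, the other sequences are negligible, and $\zeta(\mathbf Z)$ is asymptotically Gaussian under $Q$. We may therefore average (18) over the Gaussian limit.

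Given $\zeta$, the vector $\langle\ell,\mathcal G\rangle$ is Gaussian with covariance $\Omega_1$ and mean $m=\langle\mathbf E[\ell|Z],\zeta\rangle$. In turn, $m$ is centered Gaussian with covariance $\Omega_0$. The function $g^{a/b}$ is a multiple of a Gaussian density of variance $b\sigma^2/a$. Convolution gives
$$\kappa=(2\pi\sigma^2)^{-a/(2b)}\sqrt{\frac{b\sigma^2}{2\pi a\det B}}\;e^{-m^TB^{-1}m/2}.$$
Here $B$ is invertible, since $J_1,J_2>0$ imply $(\Omega_1)_{11}>0$ and $\sigma^2>0$. Finally,
$$\mathbf E\,e^{-m^TB^{-1}m/(2a)}=\det(I+B^{-1}\Omega_0/a)^{-1/2}.$$
Combining this with (8), (14) and (18) proves Theorem 3. ∎

### 5.2 The simplified decoder

The normalized score of a cloud is $\hat S=e^{\Lambda_1/a}\hat T$. Here $\hat T=\mathbf E[T|\mathbf z,\mathbf u]$ if the cloud is full, and $\hat T=\max_jw_j$ otherwise. The new difficulty is that an atypical cloud might have a large weight and a small score. The next lemma, proved in Appendix A.3, controls this for all centers.

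**Lemma 5.** *Fix $q\in(0,b)$. Uniformly over all pairs $(\mathbf z,\mathbf u)$ and all $t>0$,*
$$\Pr\{\hat T\ge t\}\le C(\tau/t)^b,\qquad\mathbf E[T\hat T^{q-1}]\le C\tau^q .$$

Let $\hat p(t)=M_1\Pr\{\hat S\ge t\}$. As in Lemma 3(a), the first bound gives $\hat p(t)\le C\eta t^{-a}$ for good $\mathbf z$, and $\hat p(t)\le Ct^{-a}$ for all $\mathbf z$. Appendix A.3 also shows that $A$-typical pairs are not full. Hence the proof of (17) gives
$$\hat p(\eta^{1/a}t)\to\kappa\,\mathbf E[V^a]\,t^{-a}.$$

Let $\chi_n(t)$ be the probability that a cloud with score $\eta^{1/a}t$ is beaten by one of the other $M_1-1$ clouds. Counting all ties as losses, or none of them, bounds the error probability from above and below. With either convention, $\chi_n(t)\le C\min\{1,t^{-a}\}$ for good $\mathbf z$. By monotonicity,
$$\chi_n(t)\to\chi(t)=1-\exp\{-\kappa\,\mathbf E[V^a]\,t^{-a}\}$$
locally uniformly.

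Relation (8) holds for the simplified decoder with $\mathcal I$ replaced by $\hat{\mathcal I}$, the expected weight of the clouds not chosen. For either convention,
$$\eta^{-1/a}\hat{\mathcal I}(\mathbf z)=\sqrt n\int e^{\rho\omega_1}\,\mathbf E\Big[\frac T\tau\,\chi_n\Big(e^{\omega_1/a}\frac{\hat T}\tau\Big)\Big|\mathbf z,\mathbf u\Big]d\nu_1.\tag{19}$$
For small $\epsilon>0$, we have $\min\{1,t^{-a}\}\le t^{-a(\rho\pm\epsilon)}$. Lemma 5, with $q=a(1\mp\epsilon)$, then bounds the integrand by $Ce^{-\epsilon|\omega_1|}$. By Lemma 1(a), (19) is bounded on good sequences. For arbitrary $\mathbf z$, the bound $\min\{1,\hat p(t)\}\le Ct^{-a\rho}$ and Lemma 5 with $q=a$ give $\hat{\mathcal I}(\mathbf z)\le C$.

To find the limit of the integrand, let $(\zeta(\mathbf z,\mathbf u),\omega_1)\to(\xi,\omega)$, and put $w'=\max_{j\ge2}w_j$. The expectation in (19) equals
$$M_2\mathbf E\Big[\frac{w_1}\tau\,\chi_n\Big(e^{\omega_1/a}\frac{\max\{w_1,w'\}}\tau\Big)\Big].$$
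The expression in brackets is at most $C\min\{w_1/\tau,(w_1/\tau)^{1-a}\}$. Since $1-a<b<1$, (11) makes very small and very large values of $w_1/\tau$ uniformly negligible. By the Poisson convergence and Mecke's formula, the limit is
$$\mathbf E\big[g^{1/b}\Sigma\;\chi(e^{\omega/a}g^{1/b}V)\big].$$
Now apply Lemma 4, together with the identity
$$\int_{-\infty}^\infty e^{\rho\omega}\big(1-\exp\{-te^{-\omega}\}\big)d\omega=\frac{\Gamma(1-\rho)}\rho\,t^\rho .$$
As $1-a\rho=a$, we obtain
$$\eta^{-1/a}\hat{\mathcal I}(\mathbf z)\to\frac{\Gamma(1-\rho)}\rho\,\kappa^{1+\rho}(\mathbf EV^a)^\rho\,\mathbf E[\Sigma V^{a-1}].$$
Average over $\mathbf z$ as before, and compare with (18). The factor $\mathbf E\kappa^{1+\rho}$ cancels. By (14) and (15),
$$\frac{\widehat{P_E^z}}{\overline{P_E^z}}\to\frac{(\mathbf EV^a)^\rho\,\mathbf E[\Sigma V^{a-1}]}{(\mathbf E\Sigma^a)^{1+\rho}}=\frac{(1-a)\Gamma(1-a)^{1/a}}{(1-b)\Gamma(1-b)^{1/b}}=\frac{G(\rho)}{G(s)}.$$
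By Hölder's inequality, the ratio of moments exceeds $1$ for all $0<s<\rho\le1$, since $\Sigma/V$ is not constant. Thus $G$ is strictly increasing. Since $G(0+)=1$ and $G(1)=\pi/2$, (3) follows.

### 5.3 A binary example

It remains to show that $\pi/2$ is sharp. Fix any $0<s<\rho<1$, and take $P$ as in Section 4.6. Let the strong channel be noiseless, so that the broadcast channel is degraded. Let $Z$ be binary, with $W(0|0)=p+\epsilon$ and $W(0|1)=p$, where $0<p<p+\epsilon<1$.

For each $k$, take the change in $\ell_k$ caused by flipping its last argument at $z=0$, and divide it by the same change at $z=1$. This ratio is analytic in $(p,\epsilon)$ and tends to $-(1-p)/p$ as $\epsilon\to0$. It is therefore non-constant, and hence irrational almost everywhere. So the non-lattice condition holds for almost all $(p,\epsilon)$.

Choose $R_k=J_k>0$. By concavity, $(\rho,s)$ attains (1). Both rates tend to zero with $\epsilon$, so the strong user's exponent is positive for small $\epsilon$. The weak user's exponent is $D(Q)$, which is positive because $Q(x|z,u)\ne P(x|u,z)$. Letting $(\rho,s)\to(1,0)$ completes the proof of Theorem 4. ∎

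## Appendix

### A.1 Proof of Lemma 1

In the fixed composition ensemble, $\nu_k$ is $Q(\cdot|\mathbf v)$ restricted to the required composition, divided by the i.i.d. probability of that composition. The latter is $\asymp n^{-d'/2}$, where $d'$ is the number of free parameters of $P_U$ (for $k=1$) or of $P_{X|U}$ (for $k=2$). This gives $\nu_k\le n^CQ(\cdot|\mathbf v)$.

The possible tables $N=N(\mathbf v^+)$ are the non-negative points of a coset of a lattice $\mathbb L$. This lattice consists of the integer tables whose sums over the added letter vanish. In the fixed composition case, their sums over $z$ must vanish too, which lowers the rank by $d'$. Let $d$ be the rank of $\mathbb L$.

Under $Q(\cdot|\mathbf v)$, the table consists of independent multinomial vectors. Let $\bar N$ be its mean. For regular $\mathbf v$, the formula of Stirling and the inequality of Pinsker give
$$\nu_k(N)\le Cn^{-d/2}e^{-c\|N-\bar N\|^2/n}.\tag{20}$$
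(If some count is below half its mean, the exponential term absorbs all polynomial factors.) Stirling's formula also gives $\nu_k(N)\ge cn^{-d/2}$ when $\|N-\bar N\|=O(\sqrt n)$.

We have $L_k=\langle\ell_k,N\rangle$. Suppose that $\langle\ell_2,\cdot\rangle$ vanishes on $\mathbb L$. Then $\ell_2$ is a function of $(z,u)$ plus, in the fixed composition case, a function of $(u,x)$. Hence $Q(x|z,u)$ does not depend on $z$. In both ensembles it then equals $P(x|u)$, so $J_2=0$. The same argument applies to $k=1$. Thus, if $J_k>0$, the lattice has a basis $e_1,\dots,e_d$ with $\theta_k=\langle\ell_k,e_1\rangle>0$. Take $\theta$ at least as large as each such $\theta_k$.

Summing (20) gives $|\nu_k|\le C$. Each lattice line parallel to $e_1$ has at most $1+1/\theta_k$ points in a unit window of $L_k$. Summing the Gaussian factor over the other $d-1$ coordinates gives $O(n^{(d-1)/2})$. This proves (a).

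If $\mathbf v$ is $A$-typical, then $\bar N=nQ+O(\sqrt n)$. The prescribed margins also differ from those of $nQ$ by $O(\sqrt n)$; in the fixed composition case, this uses $Q_{UX}=P$. Hence the coset has a point within $O(\sqrt n)$ of $nQ$. All its points at such a distance are non-negative, because $Q>0$.

If $J_k>0$, at least $cn^{(d-1)/2}$ lines parallel to $e_1$ pass within $O(\sqrt n)$ of $nQ$. Each has a point in the window $[\omega,\omega+\theta]$, still within $O(\sqrt n)$ of $nQ$. This gives the second claim of (b). Summing over $c\sqrt n$ disjoint windows gives the first. If $J_k=0$, then $L_k=0$, and the first claim follows by counting $cn^{d/2}$ points near $nQ$. ∎

### A.2 Proof of Lemma 4

By the non-lattice condition, we may order the basis so that $\langle\ell_k,e_2\rangle/\theta_k$ is irrational. Let $(t_1,\dots,t_d)$ be the integer coordinates of $N$, measured from a point of the coset nearest to $\bar N$. By Stirling's formula,
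$$n^{d/2}\nu_k(N)=\psi(t/\sqrt n)+o(1),$$
uniformly for bounded $t/\sqrt n$, where $\psi$ is the density of $\mathcal G$ in these coordinates.

First let $f_n=f$ be continuous with compact support. Since $\delta_k=0$,
$$\omega_k=\sqrt n\,\langle\ell_k,\zeta(\mathbf v^+)\rangle+O(\log n).$$
Fix $(t_2,\dots,t_d)$. As $t_1$ varies, $\omega_k$ runs through an arithmetic progression with step $\theta_k$. While $\omega_k$ stays bounded, $\zeta(\mathbf v^+)$ stays within $o(1)$ of the point of the hyperplane $\langle\ell_k,\xi\rangle=0$ determined by $(t_2,\dots,t_d)/\sqrt n$.

By Weyl's theorem, the offset of this progression becomes equidistributed modulo $\theta_k$ as $t_2$ runs over an interval of length $\epsilon\sqrt n$. This holds uniformly in the interval and in the other coordinates. Partition the range of $(t_2,\dots,t_d)/\sqrt n$ into cubes of side $\epsilon$, and let $n\to\infty$ and then $\epsilon\to0$. The limit is $\theta_k^{-1}$ times the integral of $\psi f$ over the hyperplane and over $\omega$. This equals $\iint f\,d\bar\nu_k^\zeta\,d\omega$.

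By (20), summed along lines as in A.1, the measures $\sqrt n\,\nu_k$ are tight on each strip $|\omega_k|\le A$. They therefore converge weakly on such strips, and the extended continuous mapping theorem applies to $f_n$ there. By Lemma 1(a), the complement of the strip contributes at most $Ce^{-cA}$. ∎

### A.3 Proof of Lemma 5

Fix $(\mathbf z,\mathbf u)$ and write $w=w_1$. For $\beta\in[0,1]$, let $P_\beta$ be the product law proportional to $P(\mathbf x|\mathbf u)W^\beta(\mathbf z|\mathbf x)$. Define
$$\Psi(\beta)=\log(M_2\mathbf Ew^\beta),\qquad\Delta(\beta)=D(P_\beta\|P_0).$$
Then $\Psi(b)=0$, $\Delta(0)=0$, and
$$\Delta'(\beta)=\beta\Psi''(\beta),\qquad\Big(\frac{\Psi(\beta)}\beta\Big)'=\frac{\Delta(\beta)-\log M_2}{\beta^2}.\tag{21}$$
The quantity $\Psi''(\beta)$ is the variance of $\log w$ under $P_\beta$. Since $W$ is positive, it is at most $Cn$, and its values on $[0,1]$ are within a constant factor of one another.

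The cloud is full exactly when $\Delta(1)\le\log M_2$. By (21), $\Delta(1)\ge(1+c)\Delta(b)$. For an $A$-typical pair, $\Delta(b)=\log M_2+O(\sqrt n)$, so such a pair is not full.

From now on, let $\beta=1$ if the cloud is full. Otherwise, let $\beta\in(0,1)$ solve $\Delta(\beta)=\log M_2$. Put $b_1=(1+b)/2$. If $\beta>b_1$, then $\Delta\le\log M_2$ on $[b,\beta]$. By comparability of the variances, $\Delta\le(1-c)\log M_2$ on $[b,(b+b_1)/2]$. Integrating (21) gives
$$\Psi(\beta)/\beta\le-cn\qquad\text{if }\beta>b_1.\tag{22}$$
For a full cloud, $\hat T=\mathbf ET=e^{\Psi(1)}\le e^{-cn}\le\tau$, and both claims follow.

Suppose that the cloud is not full. The equation $\Delta(\beta)=\log M_2$ forces $\beta\ge c$ and $\Psi''\asymp n$. Under $P_\beta$, the variable $\Lambda=\beta\log w-\Psi(\beta)$ has mean zero and variance $\asymp n$, and it is a sum of independent bounded terms. Moreover,
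$$M_2\Pr\{\mathcal A\}=\mathbf E_{P_\beta}[e^{-\Lambda};\mathcal A].$$
By the Berry–Esseen theorem, an interval of sufficiently large fixed length has $P_\beta$-probability at most $C/\sqrt n$. If it lies within $2\sqrt n$ of the origin, its probability is also at least $c/\sqrt n$. With $\tau_0=(e^{\Psi(\beta)}/\sqrt n)^{1/\beta}$, this gives
$$M_2\Pr\{w\ge t\tau_0\}\le Ct^{-\beta}\quad(t>0),\qquad M_2\Pr\{w\ge t\tau_0\}\ge ct^{-\beta}\quad(e^{-\sqrt n}\le t\le1).\tag{23}$$
The upper bound does not use the value of the mean. The same argument with $b$ in place of $\beta$ therefore gives (11) for this pair. This proves the first claim. Comparing (11) with (23) at $t=1$ shows that $\tau_0\le C\tau$.

Let $m=M_2\mathbf E[w/\tau_0;\,w\le\tau_0]$. If $\beta\le b_1$, then $m\le C$ by (23). If $\beta>b_1$, then $m\le M_2\mathbf E(w/\tau_0)^\beta=\sqrt n$, while $\tau_0\le e^{-cn}$ by (22). In both cases, $m\tau_0^q\le C\tau^q$.

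For $w'=\max_{j\ge2}w_j$, (23) gives $\Pr\{w'<t\tau_0\}\le\exp\{-ct^{-\beta}\}$ when $e^{-\sqrt n}\le t\le1$. Also, $w'/\tau_0\ge e^{-Cn}$ always. Hence $\mathbf E(w')^{q-1}\le C\tau_0^{q-1}$. Splitting according to whether $w\le\tau_0$, and using (11) and (23), we obtain
$$\begin{aligned}\mathbf E[T\hat T^{q-1}]&=M_2\mathbf E\big[w\max\{w,w'\}^{q-1}\big]\\&\le m\tau_0\,\mathbf E(w')^{q-1}+M_2\mathbf E[w^q;\,w>\tau_0]\\&\le C\tau^q+C\int_0^\infty t^{q-1}\min\{1,(\tau/t)^b\}\,dt\le C\tau^q.\qquad∎\end{aligned}$$

## References

[1] Y. Kaspi and N. Merhav, "Error exponents for broadcast channels with degraded message sets," arXiv:0906.1339, 2009.

[2] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[3] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[4] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Peredachi Inf.*, vol. 10, 1974.

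[5] J. Körner and K. Marton, "General broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 23, 1977.

[6] J. Körner and A. Sgarro, "Universally attainable error exponents for broadcast channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[7] N. Merhav, "Exact random coding error exponents of optimal bin index decoding," arXiv:1404.7604, 2014.

[8] R. Averbuch and N. Merhav, "Exact random coding exponents and universal decoders for the asymmetric broadcast channel," arXiv:1702.08003, 2017.

[9] R. Averbuch, N. Weinberger and N. Merhav, "Expurgated bounds for the asymmetric broadcast channel," arXiv:1711.10299, 2017.

[10] D. Cao and V. Y. F. Tan, "Exact error and erasure exponents for the asymmetric broadcast channel," arXiv:1801.05112, 2018.

[11] R. L. Dobrushin, "Asymptotic estimates of the probability of error for transmission of messages over a discrete memoryless communication channel with a symmetric transition probability matrix," *Theory Probab. Appl.*, vol. 7, 1962.

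[12] R. G. Gallager, "The random coding bound is tight for the average code," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[13] Y. Altuğ and A. B. Wagner, "Refinement of the random coding bound," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[14] J. Scarlett, A. Martinez and A. Guillén i Fàbregas, "The saddlepoint approximation: Unified random coding asymptotics for fixed and varying rates," *Proc. IEEE ISIT*, 2014.

[15] J. Honda, "Exact asymptotics for the random coding error probability," arXiv:1506.03355, 2015.

[16] B. Derrida, "A generalization of the random energy model which includes correlations between energies," *J. Physique Lett.*, vol. 46, 1985.

[17] D. Ruelle, "A mathematical reformulation of Derrida's REM and GREM," *Commun. Math. Phys.*, vol. 108, 1987.

[18] A. Bovier and I. Kurkova, "Derrida's generalised random energy models 1: Models with finitely many hierarchies," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 40, 2004.

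[19] N. Merhav, "The generalized random energy model and its application to the statistical physics of ensembles of hierarchical codes," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[20] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
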